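\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newcommand{\bd}{\mathbf d}
\newcommand{\ba}{\mathbf a}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\KL}{\mathcal D}

\title{A proof of unique stationarity and consistency of the\\ empirical Bayes method with arbitrary log-concave priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the marginal likelihood of linear inverse problems with Gaussian noise and an arbitrary log-concave prior, when both the prior scale and the noise variance are unknown. The setting includes the lasso, group-lasso, total-variation and positivity-constrained priors, for which the marginal likelihood generally has no closed form. First, we show that the log marginal likelihood of a single data set is strongly concave near the true hyperparameters with high probability. Second, we prove a dimension-free information inequality: the Kullback--Leibler divergence from the true predictive distribution is nondecreasing along every ray that leaves the truth in the plane of the two variances. The expected log marginal likelihood therefore has no false stationary point, for any design matrix and any numbers of data and model parameters. Combining the two results, we prove that the marginal likelihood of one data set has exactly one stationary point in a given compact convex search region with probability tending to one, provided the signal has bounded moments and the data covariance separates the hyperparameters. This point is consistent at the parametric rate up to logarithmic factors, and the EM algorithm reaches it from every initial value. Examples show that neither the log-concavity of the prior nor the Gaussianity of the noise can be dropped.
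\end{abstract}

\noindent\textit{MSC:} Primary 62C12, 62F12; secondary 60E15, 94A17.\\
\textit{Keywords:} Empirical Bayes method, consistency, log-concavity, likelihood landscape.

\section{Introduction}

Regularized inversion requires a decision on how strongly to regularize. The empirical Bayes method reads the penalty as a prior and maximizes the marginal likelihood of the hyperparameters \cite{good,akaike}. For a quadratic penalty this likelihood is explicit, and the maximum marginal likelihood estimate (MMLE) has long been used in geodetic inversion \cite{yabuki} and variance-component analysis \cite{jiang}. For sparsity penalties, total variation or positivity constraints, it is an intractable integral over all model parameters. One then runs Monte Carlo EM or stochastic gradient ascent \cite{park,vidal}. These algorithms search for a stationary point, so a consistency theorem for the global maximizer does not by itself justify their output.

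The log marginal likelihood is generally not concave in the hyperparameters, and for particular data it is multimodal even in Gaussian models \cite{henn}. Experience with typical data is more favorable. Vidal, De Bortoli, Pereyra and Durmus \cite[\S3.1]{vidal} observed a single maximizer in their imaging experiments with convex penalties. They suspected strong log-concavity around it and posed the problem of finding conditions for uniqueness beyond separable models. Yoshida and Watanabe \cite{yoshida} conjectured quasiconcavity for ridge, lasso and group-lasso penalties.

The closest theoretical work, and our starting point, is that of Sato and Fukahata \cite{sato}. For a Gaussian prior with unknown scale and unknown noise variance, they derive from closed-form traces that the stationary point is unique, both on average and asymptotically for one data set. For other Gibbs priors, their consistency results assume concavity, self-averaging or asymptotic normality, or else take the prior as known and restrict the ratio of model parameters to data. Later work on non-Gaussian priors mostly concerns independent coefficients. Fan, Guan, Shen and Wu \cite{fan1} prove consistency of approximate global maximizers, and their optimization guarantee assumes convexity on a sublevel set. Fan et al.\ \cite{fan2} obtain convergence to a critical point of a limiting free energy for random designs. Lee and Deb \cite{lee} analyze a mean-field surrogate, and Shen \cite{shen} estimates the noise level alone from one sample. To our knowledge, false stationary points have not been excluded for non-Gaussian priors with a general design.

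In this study we exclude them for every log-concave prior, with both hyperparameters unknown and the model correctly specified. The statement for the expected log marginal likelihood (Theorem~\ref{th:pop}) holds in every finite dimension and needs no further assumption. The statement for one data set (Theorem~\ref{th:main}), together with local strong concavity (Theorem~\ref{th:local}), answers the question of \cite{vidal} for a correctly specified homogeneous convex penalty.

\section{Problem setting and preliminary}

This section specifies the model and collects the identities and inequalities used in the proofs.

\subsection{Model family and selection}

Data $\bd\in\R^N$ are generated from model parameters $\ba\in\R^M$ by $\bd=H\ba+\sigma Z$ and $\ba=\rho\,\ba_1$. Here $H$ is any known matrix, $Z\sim\mathcal N(0,I)$, and $\ba_1$ is independent of $Z$ with a known log-concave law, that is, a law with a log-concave density on some affine subspace. We assume no independence of coordinates, symmetry, centering or smoothness of $\ba_1$. The vector $X:=H\ba_1$ is log-concave \cite{prekopa}, and the model reduces to
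\begin{equation}
\bd=\rho X+\sigma Z,\qquad \theta:=(\rho^2,\sigma^2)\in(0,\infty)^2 .
\label{eq:model}
\end{equation}

The main example is a proper Gibbs prior $P(\ba)\propto\exp[-\beta_{\rm a}V(\ba)]$, where $V:\R^M\to[0,\infty]$ is convex and positively homogeneous of degree $p\ge1$, so that $\beta_{\rm a}=\rho^{-p}$. Infinite values of $V$ express conic constraints such as positivity. A noise covariance known up to the factor $\sigma^2$ is removed by whitening. If the prior is flat along a subspace $L$, as for total variation, one projects the data on $(HL)^\perp$ and again obtains eq.~\eqref{eq:model}.

Let $P_\theta$ be the law of $\bd$, let $P(\bd;\theta)$ be its density, and put
\[
\ell(\theta):=\ln P(\bd;\theta),\qquad \Sigma:=\Cov X,\qquad S_\theta:=\rho^2\Sigma+\sigma^2I,\qquad \lambda:=\sigma^2/\rho^2 .
\]
The true value is $\theta_0=(\rho_0^2,\sigma_0^2)$. The symbols $\langle\cdot\rangle_0$ and $\Prob$ refer to $\bd\sim P_{\theta_0}$, and $\langle\cdot\rangle_{\theta|\bd}$ is the posterior average. The cross entropy $-\langle\ell(\theta)\rangle_0$ equals the Kullback--Leibler divergence $\KL[P_{\theta_0}\|P_\theta]$ up to a constant.

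The MMLE $\hat\theta$ maximizes $\ell$ over a compact convex search region $\Theta\ni\theta_0$. We call $\theta$ \emph{stationary in $\Theta$} if
\begin{equation}
(\theta'-\theta)\cdot\partial_\theta\ell(\theta)\le0\quad\text{for all }\theta'\in\Theta .
\label{eq:stat}
\end{equation}
This includes every zero of the gradient and every constrained local maximum. A segment $\Theta$ covers the case of one unknown hyperparameter.

The results for one data set, but not those for the cross entropy, use numbers $K\ge1$ and $\omega\in(0,1]$ such that
\begin{equation}
\begin{gathered}
\Theta\subset[1/K,K]^2,\qquad \|\Sigma\|_{\rm op}\le K,\qquad |\E X|^2\le KN,\\
\|S_\theta-S_{\theta'}\|^2\ge\omega N|\theta-\theta'|^2\quad\text{for all }\theta,\theta'\in\Theta,
\end{gathered}
\label{eq:ass}
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. Throughout, $c$ and $C$ are positive constants that depend only on $K$. When both hyperparameters are unknown, one can take $\omega=c\,[N^{-1}\Tr\Sigma^2-(N^{-1}\Tr\Sigma)^2]$, so the last condition says that the signal is not white. When only $\rho$ is unknown one can take $\omega=cN^{-1}\Tr\Sigma^2$, and when only $\sigma$ is unknown, $\omega=1$. The number $M$ does not appear in these conditions.

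\subsection{Properties of the marginal likelihood under log-concave priors}

For a random vector $F$ we write $\Var F=\E|F-\E F|^2$. The Poincar\'e constant $C_P(Y)$ is the least number such that $\Var f(Y)\le C_P(Y)\,\E|\nabla f(Y)|^2$ for all smooth $f$. It dominates $\|\Cov Y\|_{\rm op}$ and is subadditive over independent sums. The Cauchy--Schwarz inequality, applied row by row, gives
\begin{equation}
\|\Cov(F,Y)\|^2\le\|\Cov Y\|_{\rm op}\Var F,\qquad
\|\Cov(f(Y),Y)\|^2\le C_P(Y)^2\,\E\|\nabla f(Y)\|^2
\label{eq:cov}
\end{equation}
for random vectors $F$ and vector fields $f$. We use three published inequalities.

\begin{itemize}
\item[(i)] (Brascamp and Lieb \cite{bl}.) If a probability measure is $e^{-u|x|^2/2}$ times a log-concave measure, its Poincar\'e constant is at most $1/u$.

\item[(ii)] (Klartag \cite{klartag}.) Every log-concave $X$ in $\R^N$ satisfies $C_P(X)\le C_0\ln(N+1)\|\Cov X\|_{\rm op}$ with a universal $C_0$.

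\item[(iii)] (Fathi, Indrei and Ledoux \cite[Corollary 2]{fil}.) Let $\gamma=\mathcal N(m,uI)$ and $\nu\propto e^{\varphi}\gamma$, and suppose $C_P(\nu)\le ru$. Then
\begin{equation}
\KL[\nu\|\gamma]\le\frac u2\,\E_\nu|\nabla\varphi|^2-\frac{u}{4\max(1,r)}\Var_\nu\nabla\varphi .
\label{eq:fil}
\end{equation}
\end{itemize}
The coefficient of $u\Var_\nu\nabla\varphi$ given in \cite{fil} is $b(b-1-\ln b)/[2(1-b)^2]$ with $b=1/r$. We have simplified it using $b-1-\ln b\ge(b-1)^2/[2\max(1,b)]$. Under \eqref{eq:ass} we set
\begin{equation}
\Gamma:=1+C_P(X)\le C\ln(N+1),\qquad \kappa:=\omega/\Gamma^2\le1 .
\label{eq:kappa}
\end{equation}

We next convert derivatives in $\theta$ into derivatives in the data. For functions of $(\theta,\bd)$, the symbol $\nabla$ acts on $\bd$. Define
\[
g_\theta:=-\nabla\ell(\theta),\qquad A_\theta:=\nabla g_\theta,\qquad \delta_\theta(f):=f\cdot g_\theta-\dv f .
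\]
Since $P_\theta$ is log-concave \cite{prekopa}, we have $A_\theta\succeq0$. Integration by parts gives $\langle\chi\,\delta_{\theta_0}(f)\rangle_0=\langle\nabla\chi\cdot f\rangle_0$. The scaling relation $P(b\bd;b^2\theta)=b^{-N}P(\bd;\theta)$ and the heat equation give, respectively,
\[
2\theta\cdot\partial_\theta\ell=\delta_\theta(\bd),\qquad 2\,\partial\ell/\partial\sigma^2=\delta_\theta(g_\theta).
\]
Any direction $h=(h_1,h_2)$ can be written as $\alpha\theta+(0,\tau)$. The derivative along $h$ is therefore
\begin{equation}
\partial_h\ell=\delta_\theta(v_\theta),\qquad v_\theta:=\tfrac12(\alpha\bd+\tau g_\theta),\qquad \alpha=h_1/\rho^2,\quad \tau=h_2-\alpha\sigma^2 .
\label{eq:score}
\end{equation}

All derivatives of $\ell$ grow at most polynomially in $\bd$, locally uniformly in $\theta$, and log-concave laws have exponential tails. This justifies the integrations by parts and the differentiations under averages below. More precisely, let $R^2:=N+|\bd|^2$. Under \eqref{eq:ass}, for $\theta\in\Theta$ and every fixed symmetric matrix $B$ with $\|B\|_{\rm op}\le1$,
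\begin{equation}
\begin{gathered}
|\partial_\theta^k\ell|\le CR^{\max(2,k)}\quad(k=1,2,3),\qquad
|\nabla\partial_\theta^k\ell|\le CR^{\max(1,k)}\quad(k=0,1,2),\\
\|A_\theta\|_{\rm op}\le C,\qquad |\nabla\Tr(BA_\theta)|\le C\sqrt N .
\end{gathered}
\label{eq:bounds}
\end{equation}
These bounds are derived at the end of the paper. Borell's lemma \cite{borell} states that $\E|Y|^4$ is at most a universal multiple of $(\E|Y|^2)^2$ for log-concave $Y$. Together with the Poincar\'e and Chebyshev inequalities for $|\bd|^2$, it gives
\begin{equation}
\langle R^4\rangle_0\le CN^2,\qquad \Prob\big[R^2>\langle R^2\rangle_0+N\big]\le C\Gamma/N .
\label{eq:R}
\end{equation}

\section{Unique stationarity and consistency of the hyperparameter MMLE in log-concave linear models}

We first treat a small neighborhood of $\theta_0$, then the cross entropy on the whole quadrant, and finally $\ell$ on all of $\Theta$.

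\subsection{Local analysis}

The Hessian of $\ell$ contains posterior variances, for which the bounds \eqref{eq:bounds} give no concentration. We instead split it into a negative term that concentrates, another nonpositive term, and a divergence.

Along a fixed direction $h$ we have $\partial_h\alpha=-\alpha^2$, $\partial_h\tau=-\alpha\tau$ and $\partial_hg_\theta=-\nabla\partial_h\ell$. Writing $v=v_\theta$ and differentiating eq.~\eqref{eq:score}, we get
\[
\partial_h^2\ell=-v\cdot\nabla\delta_\theta(v)-\delta_\theta\big(\alpha v+\tfrac\tau2\nabla\partial_h\ell\big).
\]
The matrix $\nabla v=(\alpha I+\tau A_\theta)/2$ is symmetric, so the product rule gives the Bochner-type identity
\[
v\cdot\nabla\delta_\theta(v)=\|\nabla v\|^2+v\cdot A_\theta v+\delta_\theta\big((\nabla v)v\big).
\]
Using $A_\theta\succeq0$, we obtain for every $\bd$
\begin{equation}
\Xi:=\partial_h^2\ell+\|\nabla v\|^2\le-\delta_\theta(f),\qquad f:=\alpha v+(\nabla v)v+\tfrac\tau2\nabla\partial_h\ell .
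\label{eq:bochner}
\end{equation}
A divergence has a small average against any slowly varying weight, and this prevents $\Xi$ from being positive of order $N$. Put $\Theta_t:=\{\theta\in\Theta:|\theta-\theta_0|\le t/\sqrt N\}$.

\begin{theorem}[Strong concavity near the true hyperparameters]\label{th:local}
Assume \eqref{eq:ass} and let $t\ge1$. With probability at least $1-C\Gamma t^3/(\kappa^5\sqrt N)$, we have $\partial_h^2\ell(\theta)\le-c\kappa N$ for all $\theta\in\Theta_t$ and all unit vectors $h$ in the span of $\Theta-\Theta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:local}]
We may assume that $t$ is at most a small constant times $\kappa\sqrt N$, since otherwise the claim is empty. Fix $\theta\in\Theta_t$ and $h$.

We begin with $\|\nabla v\|^2$. Under $P_{\theta_0}$, integration by parts gives
\[
\Cov(v_{\theta_0},\bd)=(h_1\Sigma+h_2I)/2 .
\]
Hence $\Var v_{\theta_0}\ge c\omega N$ by \eqref{eq:ass} and \eqref{eq:cov}. By \eqref{eq:bounds} and \eqref{eq:R}, $\langle|v_\theta-v_{\theta_0}|^2\rangle_0\le Ct^2$, so also $\Var v_\theta\ge c\omega N$. The Poincar\'e inequality for $P_{\theta_0}$ now yields $\langle\|\nabla v\|^2\rangle_0\ge4\epsilon N$, where $\epsilon:=c\kappa\le1$. The last line of \eqref{eq:bounds} shows that $\|\nabla v\|^2$ is $C\sqrt N$-Lipschitz in $\bd$. Its variance is thus at most $C\Gamma N$, and
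\begin{equation}
\Prob\big[\|\nabla v\|^2<3\epsilon N\big]\le C\Gamma/(\epsilon^2N).
\label{eq:loc1}
\end{equation}

We turn to $\Xi$. Choose a smooth $\chi:\R\to[0,1]$ that vanishes below $\epsilon N/2$, equals $1$ above $\epsilon N$, and satisfies $|\chi'|\le3/(\epsilon N)$. By \eqref{eq:bounds},
\[
|f|\le CR,\qquad |\nabla\Xi|\le CR^2,\qquad |g_\theta-g_{\theta_0}|\le CRt/\sqrt N .
\]
Since $\delta_\theta(f)=\delta_{\theta_0}(f)+f\cdot(g_\theta-g_{\theta_0})$, ineq.~\eqref{eq:bochner} and integration by parts give
\begin{align*}
\frac{\epsilon N}2\Prob[\Xi\ge\epsilon N]\le\langle\chi(\Xi)\,\Xi\rangle_0
&\le-\langle\chi'(\Xi)\,\nabla\Xi\cdot f\rangle_0-\langle\chi(\Xi)\,f\cdot(g_\theta-g_{\theta_0})\rangle_0\\
&\le C\sqrt N/\epsilon+Ct\sqrt N .
\end{align*}
Combining this with \eqref{eq:loc1}, we find
\begin{equation}
\Prob\big[\partial_h^2\ell(\theta)>-2\epsilon N\big]\le C\Gamma t/(\epsilon^2\sqrt N).
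\label{eq:loc2}
\end{equation}

Outside the event in \eqref{eq:R}, $\partial_h^2\ell(\theta)$ is $CN^{3/2}$-Lipschitz in $\theta$ and $CN$-Lipschitz in $h$. Take a net of $\Theta_t$ with mesh $c\epsilon/\sqrt N$ and a net of unit directions with mesh $c\epsilon$. They contain at most $Ct^2/\epsilon^3$ pairs $(\theta,h)$. A union bound in \eqref{eq:loc2} gives $\partial_h^2\ell\le-\epsilon N$ throughout, with the stated probability.
\end{proof}

\subsection{Global analysis: The cross entropy}\label{sec:pop}

In this subsection $X$ is any log-concave vector, and \eqref{eq:ass} is not assumed. We determine the sign of
\[
G:=2(\theta_0-\theta)\cdot\partial_\theta\langle\ell(\theta)\rangle_0 .
\]
Put
\[
r:=\rho_0/\rho,\qquad \Gamma_\theta:=\max\{\rho^2C_P(X)+\sigma^2,\ \rho_0^2C_P(X)+\sigma_0^2\}.
\]
Equation~\eqref{eq:score} with $h=\theta_0-\theta$ reads
\begin{equation}
G=(r^2-1)\langle\delta_\theta(\bd)\rangle_0+\tau\langle\delta_\theta(g_\theta)\rangle_0,\qquad \tau=\sigma_0^2-r^2\sigma^2=\rho_0^2(\lambda_0-\lambda).
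\label{eq:G}
\end{equation}
Changing the unit of $\bd$ multiplies $\theta$, $\theta_0$ and $\tau$ by a common factor. It leaves $G$, $r$, $\KL[P_{\theta_0}\|P_\theta]$ and $\|S_\theta-S_{\theta_0}\|/\Gamma_\theta$ unchanged. For $\lambda\ne\lambda_0$ we may therefore assume $\tau=\pm r^2$. The two signs require different arguments.

\paragraph{Too little regularization ($\lambda<\lambda_0$, $\tau=r^2$).}
Here $\theta_0=r^2(\rho^2,\sigma^2+1)$, so the truth arises from the model by a unit time of heat flow followed by a dilation. We transport one law to the other and use the convexity of $-\ln P(\cdot\,;\theta)$, in the manner of Otto and Villani \cite{ov}; see also \cite{km}.

Let $\xi_s:=g_{(\rho^2,\sigma^2+s)}$ for $0\le s\le1$, and solve $\dot x_s=\xi_s(x_s)/2$ with $x_0\sim P_\theta$. The vector field is Lipschitz and the heat flow solves its continuity equation, so $x_s\sim P_{(\rho^2,\sigma^2+s)}$. Define
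\[
q:=1-r^2,\qquad w_s:=r^2+qs>0,\qquad y_s:=rx_s/\sqrt{w_s},\qquad e_s:=w_s\xi_s(x_s)-qx_s .
\]
Then $y_0\sim P_\theta$, $y_1\sim P_{\theta_0}$ and $\dot y_s=re_s/(2w_s^{3/2})$. Let $\mathcal H$ denote differential entropy, and let $\mathcal I_s:=\E|\xi_s(x_s)|^2=\E\dv\xi_s(x_s)$. The classical heat-flow identities \cite{villani} are
\[
\frac{d}{ds}\mathcal H(x_s)=\frac{\mathcal I_s}2,\qquad \frac{d}{ds}\mathcal I_s=-\E\|\nabla\xi_s(x_s)\|^2,\qquad \frac d{ds}\E|x_s|^2=N .
\]
We apply them to
\begin{align*}
J(s)&:=\E|e_s|^2=w_s^2\mathcal I_s-2qw_sN+q^2\E|x_s|^2,\\
\Phi(s)&:=-\mathcal H(y_s)+\frac{q}{2r^2}\E|y_s|^2=-\mathcal H(x_s)+\frac N2\ln\frac{w_s}{r^2}+\frac q{2w_s}\E|x_s|^2,
\end{align*}
and obtain
\begin{equation}
J'(s)=-\E\|w_s\nabla\xi_s(x_s)-qI\|^2,\qquad \Phi'(s)=-\frac{J(s)}{2w_s^2}.
\label{eq:JPhi}
\end{equation}
Put $D:=(1+r)(y_1-y_0)$. Since $\tfrac12r(1+r)w_s^{-3/2}$ is a probability density on $[0,1]$, Jensen's inequality gives
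\begin{equation}
\E|D|^2\le\frac{r(1+r)}2\int_0^1w_s^{-3/2}J(s)\,ds .
\label{eq:D}
\end{equation}

Next let $F:=rg_\theta(y_1)-qx_1$, so that $F-e_1=rg_\theta(y_1)-\xi_1(x_1)$. Integration by parts gives $\E\,\xi_1(x_1)\cdot x_1=N$ and $\E\,\xi_1(x_1)\cdot g_\theta(rx_1)=r\E(\dv g_\theta)(y_1)$. Equation~\eqref{eq:G} thus becomes
\[
G=\E\,F\cdot(F-e_1).
\]
By convexity, $-\ln P(y_1;\theta)\le-\ln P(y_0;\theta)+g_\theta(y_1)\cdot(y_1-y_0)$. We average this and substitute $g_\theta(y_1)=F/r+qy_1/r^2$ and $2y_1\cdot(y_1-y_0)=|y_1|^2-|y_0|^2+|y_1-y_0|^2$. The result is
\[
r(1+r)\KL[P_{\theta_0}\|P_\theta]\le r(1+r)[\Phi(1)-\Phi(0)]+\E\,F\cdot D+\frac{1-r}{2r}\E|D|^2 .
\]
Subtract this from $G$ and use $|F|^2-F\cdot(e_1+D)\ge-(|e_1|^2+|D|^2)/2$. With \eqref{eq:JPhi} and \eqref{eq:D}, we get
\begin{align*}
G-r(1+r)\KL[P_{\theta_0}\|P_\theta]
&\ge-\frac{J(1)}2-\frac{\E|D|^2}{2r}+\frac{r(1+r)}2\int_0^1\frac{J(s)}{w_s^2}\,ds\\
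&\ge-\frac{J(1)}2+\frac{1+r}2\int_0^1\Big(\frac r{w_s^2}-\frac1{2w_s^{3/2}}\Big)J(s)\,ds .
\end{align*}
The last bracket is the derivative of $k(s):=s/[w_s(r+\sqrt{w_s})]$, which has $k(0)=0$ and $k(1)=1/(1+r)$. Integrating by parts,
\[
G\ge r(1+r)\KL[P_{\theta_0}\|P_\theta]-\frac{1+r}2\int_0^1k(s)J'(s)\,ds .
\]

To bound $-J'$ from below, note that
\[
\Cov(e_s,x_s)=w_sI-q(S_\theta+sI)=S_{\theta_0}-S_\theta,\qquad C_P(x_s)\le\Gamma_\theta/r^2 .
\]
Relations \eqref{eq:cov} and \eqref{eq:JPhi} give $-J'(s)\ge r^4\|S_\theta-S_{\theta_0}\|^2/\Gamma_\theta^2$. Since $k(s)\ge s/[2\max(1,r)^3]$, we conclude that
\begin{equation}
G\ge r(1+r)\KL[P_{\theta_0}\|P_\theta]+\frac{\min(1,r^4)}{8\Gamma_\theta^2}\|S_\theta-S_{\theta_0}\|^2\qquad(\lambda<\lambda_0).
\label{eq:under}
\end{equation}

\paragraph{Too much regularization ($\lambda>\lambda_0$, $\tau=-r^2$).}
Now the model is smoother than the truth, and no heat flow leads from the former to the latter. We instead insert a noisy midpoint between the data and a posterior draw, chosen so that $G$ becomes an inner product. The construction is modeled on the midpoint of a Schr\"odinger bridge \cite{leonard}, though no result from that theory is needed.

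Let $\mu$ be the true law of $y:=\bd/r$. It is log-concave, and $P_\theta=\mu*\mathcal N(0,I)$. For $u>0$ write
\[
\Lambda_u(z):=\ln\int e^{z\cdot x-u|x|^2/2}\mu(dx),\qquad \mu_{z,u}(dx):=e^{z\cdot x-u|x|^2/2-\Lambda_u(z)}\mu(dx).
\]
By (i), $\nabla^2\Lambda_u=\Cov\mu_{z,u}\preceq I/u$. Given $y\sim\mu$, draw $x\sim\mu_{ry,1}$. Because $P(\bd;\theta)\propto e^{\Lambda_1(\bd)-|\bd|^2/2}$, we have
\[
\delta_\theta(\bd)=\E[\bd\cdot(\bd-x)\mid\bd]-N,\qquad \delta_\theta(g_\theta)=\E[|\bd-x|^2\mid\bd]-N .
\]
Equation~\eqref{eq:G} therefore takes the form
\begin{equation}
G=N+r\,\E\,(rx-y)\cdot(ry-x).
\label{eq:Gsym}
\end{equation}

With an independent $Z'\sim\mathcal N(0,I)$, define
\[
z:=r(x+y)+\sqrt r\,Z',\qquad u:=1+r,\qquad \zeta:=z/(ru).
\]
The factor $e^{-rx\cdot y}$ in the density of $z$ given $(x,y)$ cancels the factor $e^{rx\cdot y}$ in $\mu_{ry,1}$. The joint law of $(z,x,y)$ is thus proportional to
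\begin{equation}
e^{-|z|^2/(2r)}dz\ \cdot\ e^{z\cdot x-u|x|^2/2}\mu(dx)\ \cdot\ e^{z\cdot y}m(dy),\qquad m(dy):=e^{-r|y|^2/2-\Lambda_1(ry)}\mu(dy).
\label{eq:joint}
\end{equation}
Given $z$, the vectors $x$ and $y$ are independent, and $x\sim\mu_{z,u}$. Put
\[
\varphi(z):=\Lambda_u(z)-\frac{|z|^2}{2ru},\qquad \psi(z):=\ln\int e^{z\cdot y}m(dy)-\frac{|z|^2}{2ru},
\]
so that $\nabla\varphi(z)=\E[x-\zeta\mid z]$ and $\nabla\psi(z)=\E[y-\zeta\mid z]$. From the definition of $z$,
\begin{equation}
u(x-\zeta)=rx-y-Z'/\sqrt r,\qquad u(y-\zeta)=ry-x-Z'/\sqrt r .
\label{eq:resid}
\end{equation}
Conditional independence now turns eq.~\eqref{eq:Gsym} into
\begin{equation}
G=ru^2\,\E\,\nabla\varphi(z)\cdot\nabla\psi(z).
\label{eq:inner}
\end{equation}

To find the sign of this inner product, we estimate one relative entropy in two ways. Let $\mathcal K$ be the divergence of the law of $(y,z)$ from the reference law under which $y\sim\mu$ and $z\mid y\sim\mathcal N(uy,uI)$.

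First condition on $y$, whose two marginals agree. Since $1/r-1/(ru)=1/u$, eq.~\eqref{eq:joint} shows that the law of $z$ given $y$ is proportional to $e^{\varphi}\mathcal N(uy,uI)$. Its negative log density has Hessian $I/r-\nabla^2\Lambda_u\succeq I/(ru)$, so its Poincar\'e constant is at most $ru$. As $u\ge\max(1,r)$, ineq.~\eqref{eq:fil} gives
\begin{equation}
\mathcal K\le\frac u2\E|\nabla\varphi|^2-\frac14\E\Var(\nabla\varphi\mid y).
\label{eq:Kup}
\end{equation}

Next condition on $z$. Under the reference law, $y$ given $z$ has the law $\mu_{z,u}$, which is the actual conditional law of $x$. The bound $\nabla^2\Lambda_u\preceq I/u$ and the Gibbs variational inequality give, for any law $\nu$ and any vector $b$,
\[
\KL[\nu\|\mu_{z,u}]\ge b\cdot\E_\nu y-\Lambda_u(z+b)+\Lambda_u(z)\ge b\cdot\big(\E_\nu y-\nabla\Lambda_u(z)\big)-\frac{|b|^2}{2u}.
\]
Take $\nu$ to be the actual law of $y$ given $z$, and optimize in $b$. Apply the chain rule for $\mathcal K$, dropping the nonnegative divergence between the marginals of $z$. This gives
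\begin{equation}
\mathcal K\ge\frac u2\E|\nabla\psi-\nabla\varphi|^2 .
\label{eq:Klow}
\end{equation}
The terms $\E|\nabla\varphi|^2$ in \eqref{eq:Kup} and \eqref{eq:Klow} cancel exactly. By eq.~\eqref{eq:inner},
\begin{equation}
G\ge\frac{ru^2}2\E|\nabla\psi|^2+\frac{ru}4\E\Var(\nabla\varphi\mid y)\ge0 .
\label{eq:pos}
\end{equation}

It remains to relate the right-hand side to the covariances. By conditional independence, $\nabla\psi(z)=\E[y-\zeta\mid z,x]$ and $\nabla\varphi(z)=\E[x-\zeta\mid z,y]$. With $z-rx=ry+\sqrt rZ'$, eq.~\eqref{eq:resid} yields
\begin{align*}
u\Cov(\nabla\psi,z-rx)&=r^2\Cov y-r\Cov(x,y)-I,\\
u\Cov(\nabla\varphi,y)&=r\Cov(x,y)-\Cov y .
\end{align*}
The sum of these two matrices is $(r^2-1)\Cov y-I=S_{\theta_0}-S_\theta$.

For the first matrix, $\Gamma_\theta\ge\sigma^2\ge1$ implies $\|\Cov(z-rx)\|_{\rm op}\le\Gamma_\theta+r\le u\Gamma_\theta^2$. Inequalities \eqref{eq:cov} and \eqref{eq:pos} then give
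\[
u\|\Cov(\nabla\psi,z-rx)\|\le\sqrt{2u/r}\;\Gamma_\theta\sqrt G .
\]
For the second, the map $y\mapsto\E[\nabla\varphi\mid y]$ has Jacobian $\Cov(\nabla\varphi,z\mid y)$, whose squared norm is at most $ru\Var(\nabla\varphi\mid y)$. Since $C_P(y)\le\Gamma_\theta/r^2$, the same two inequalities give
\[
u\|\Cov(\nabla\varphi,y)\|\le(2u/r^2)\,\Gamma_\theta\sqrt G .
\]
Finally, $\sqrt{2u/r}+2u/r^2\le6\max(1,r^{-2})$, and so
\begin{equation}
G\ge\frac{\min(1,r^4)}{36\Gamma_\theta^2}\|S_\theta-S_{\theta_0}\|^2\qquad(\lambda>\lambda_0).
\label{eq:over}
\end{equation}

Inequalities \eqref{eq:under} and \eqref{eq:over} lead to the central result.

\begin{theorem}[Unique stationarity of the cross entropy]\label{th:pop}
For every $N$, every log-concave $X$ in $\R^N$ and all $\theta,\theta_0\in(0,\infty)^2$,
\begin{equation}
(\theta_0-\theta)\cdot\partial_\theta\langle\ln P(\bd;\theta)\rangle_0\ \ge\ \frac{\min(1,\rho_0^4/\rho^4)}{72\,\Gamma_\theta^2}\,\|S_\theta-S_{\theta_0}\|^2 ,
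\label{eq:main}
\end{equation}
and the left-hand side vanishes only if $P_\theta=P_{\theta_0}$. Every stationary point of the cross entropy is therefore a global minimum. Unless $X\sim\mathcal N(0,bI)$ for some $b\ge0$, the only stationary point is $\theta_0$, and $\KL[P_{\theta_0}\|P_\theta]$ increases strictly along every ray from $\theta_0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:pop}]
Inequality \eqref{eq:main} follows from \eqref{eq:under} and \eqref{eq:over} when $\lambda\ne\lambda_0$, and by continuity when $\lambda=\lambda_0$.

Suppose $G=0$. If $\lambda=\lambda_0$, then $S_\theta=S_{\theta_0}=r^2S_\theta$, so $\theta=\theta_0$. If $\lambda<\lambda_0$, then \eqref{eq:under} gives $P_\theta=P_{\theta_0}$. If $\lambda>\lambda_0$, then \eqref{eq:pos} shows that $\psi$ is constant. By uniqueness of Laplace transforms, $m(dy)\propto e^{-ru|y|^2/2}dy$. Hence
\[
\mu(dy)\propto e^{\Lambda_1(ry)-r^2|y|^2/2}dy\propto P(ry;\theta)\,dy,
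\]
which again means $P_\theta=P_{\theta_0}$.

Suppose finally that $P_\theta=P_{\theta_0}$ with $\theta\ne\theta_0$. The covariances force $\rho\ne\rho_0$. Put $b:=(\sigma_0^2-\sigma^2)/(\rho^2-\rho_0^2)$ and $\eta(\xi):=e^{b|\xi|^2/2}\E e^{i\xi\cdot X}$. Equality of characteristic functions gives $\eta(\rho\xi)=\eta(\rho_0\xi)$ for all $\xi$. Iterating toward $\xi=0$ shows $\eta\equiv1$, that is, $X\sim\mathcal N(0,bI)$.
\end{proof}

\subsection{Global analysis: A complete proof for one data set}

Under \eqref{eq:ass}, Theorem~\ref{th:pop} gives
\begin{equation}
(\theta_0-\theta)\cdot\partial_\theta\langle\ell(\theta)\rangle_0\ge c_1\kappa N|\theta-\theta_0|^2\qquad(\theta\in\Theta),
\label{eq:drift}
\end{equation}
where $c_1>0$ depends only on $K$. The gradient fluctuates much less, since \eqref{eq:bounds} and the Poincar\'e inequality give
\begin{equation}
\Var\partial_\theta\ell(\theta)\le C\Gamma N .
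\label{eq:fluct}
\end{equation}
These two bounds confine the stationary points to the neighborhood treated in Theorem~\ref{th:local}.

\begin{theorem}[Unique stationarity of the marginal likelihood and consistency of the MMLE]\label{th:main}
Let $X$ be log-concave and assume \eqref{eq:ass}.
\begin{itemize}
\item[(a)] For every $t\ge1$, with probability at least $1-C\Gamma/(\kappa^4t^2)$, every point stationary in $\Theta$ satisfies $|\theta-\theta_0|\le t/\sqrt N$.
\item[(b)] With probability at least $1-C\Gamma\kappa^{-5}N^{-1/5}$, exactly one point is stationary in $\Theta$, namely the MMLE.
\end{itemize}
In particular, along any sequence of models with $K$ and $\omega$ fixed, the stationary point is unique with probability tending to one, and $|\hat\theta-\theta_0|=\mathcal O_p(N^{-1/2}\ln^{9/2}N)$. The rate is $\mathcal O_p(N^{-1/2})$ if $C_P(X)$ is bounded.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
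For (a) we may assume $t\le2K\sqrt N$, since otherwise $\Theta_t=\Theta$. The event in \eqref{eq:R} then has probability at most $C\Gamma/t^2$. Outside it, $\Delta(\theta):=\partial_\theta\ell-\partial_\theta\langle\ell\rangle_0$ is $CN$-Lipschitz on $\Theta$.

For $j\ge0$ put $s_j:=2^jt/\sqrt N$. The shell $\{\theta\in\Theta:s_j<|\theta-\theta_0|\le2s_j\}$ has a net of mesh $c\kappa s_j$ with at most $C/\kappa^2$ points. At each of them, \eqref{eq:fluct} and Chebyshev's inequality give
\[
\Prob\big[|\Delta(\theta)|>c_1\kappa Ns_j/4\big]\le C\Gamma/(\kappa^24^jt^2).
\]
Sum over the nets and over $j$, and use the Lipschitz bound. With the probability claimed in (a), $|\Delta(\theta)|\le c_1\kappa N|\theta-\theta_0|/2$ on all of $\Theta\setminus\Theta_t$. By \eqref{eq:drift}, $(\theta_0-\theta)\cdot\partial_\theta\ell(\theta)>0$ on that set, which rules out \eqref{eq:stat}.

For (b), apply (a) and Theorem~\ref{th:local} with $t=N^{1/10}$. With the stated probability, all stationary points lie in the convex set $\Theta_t$, where $\ell$ is strictly concave. There is thus at most one. The maximizer of $\ell$ on $\Theta$ exists and is stationary. The last assertions follow from \eqref{eq:kappa}.
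\end{proof}

The constant $C_P(X)$ is bounded, for example, when $\|H\|_{\rm op}$ is bounded and $\ba_1$ has independent log-concave coordinates of bounded variance, as in the Bayesian lasso.

\section{Essentials and consequences}

This section draws two consequences of the theorems and examines the two distributional assumptions.

\subsection{Global convergence of the EM algorithm for homogeneous convex cost functions}

Consider the Gibbs prior $\exp[-\rho^{-p}V(\ba)]$, and let $\Theta$ be a rectangle with sides parallel to the axes. The EM algorithm updates
\begin{equation}
\sigma^2\leftarrow\frac1N\big\langle|\bd-H\ba|^2\big\rangle_{\theta|\bd},\qquad
\rho^p\leftarrow\frac pM\big\langle V(\ba)\big\rangle_{\theta|\bd},
\label{eq:em}
\end{equation}
and truncates each value to its allowed interval. Its interior fixed points equate the posterior means of the cost functions with their model means, which is the form of the stationarity condition emphasized in \cite{sato}.

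\begin{corollary}[Global convergence of EM]\label{co:em}
On the event of Theorem~\ref{th:main}(b), the iteration \eqref{eq:em} converges to $\hat\theta$ from every initial value in $\Theta$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{co:em}]
We follow the standard argument of Wu \cite{wu}. In the natural parameters $\beta_{\rm d}=\sigma^{-2}$ and $\beta_{\rm a}=\rho^{-p}$, the update maximizes the strictly concave function
\[
-\frac{\beta_{\rm d}}2\big\langle|\bd-H\ba|^2\big\rangle_{\theta|\bd}+\frac N2\ln\beta_{\rm d}-\beta_{\rm a}\langle V\rangle_{\theta|\bd}+\frac Mp\ln\beta_{\rm a}
\]
over a rectangle. The update is continuous in $\theta$, and by Jensen's inequality it increases $\ell$ strictly unless $\theta$ is fixed. Hence every limit point of the iteration is fixed. The displayed function has the same gradient as $\ell$ at the current point, so fixed points satisfy \eqref{eq:stat}. By uniqueness and compactness, the sequence converges to $\hat\theta$.
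\end{proof}

\subsection{Monotonicity of the Kullback--Leibler divergence in its second argument}

The heat flow and the Ornstein--Uhlenbeck flow started from $X$ follow the curves $\theta=(1,t)$ and $\theta=(e^{-2t},1-e^{-2t})$. Both are straight lines, so Theorem~\ref{th:pop} gives the following.

\begin{corollary}[Monotonicity along Gaussian flows]
Let $(\mu_t)$ be the heat flow or the Ornstein--Uhlenbeck flow of a log-concave probability measure on $\R^N$, and let $t_0>0$. Then $t\mapsto\KL[\mu_{t_0}\|\mu_t]$ is nonincreasing on $(0,t_0]$ and nondecreasing on $[t_0,\infty)$.
\end{corollary}

The data-processing inequality and its log-concave refinements \cite{ko} concern the case in which both arguments evolve. Here the first argument is fixed.

\subsection{Roles of the log-concave prior and the Gaussian noise}

Without either assumption, Theorem~\ref{th:pop} fails already for $N=1$.

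\begin{example}[A prior that is not log-concave]
Let $X$ equal $1$ with probability $1-\epsilon$ and $2$ with probability $\epsilon$. Take $\rho_0=1$ and $\sigma_0=\epsilon^{1/4}$, and write $\rho=(1+\sigma_0b)/2$ and $\sigma=\sigma_0s$. As $\epsilon\to0$,
\[
\langle\ell\rangle_0-\ln\frac{\epsilon}{\sqrt{2\pi}\sigma_0}\ \longrightarrow\ -\ln s-\frac{1+b^2}{2s^2}
\]
uniformly for $(b,s)$ near $(0,1)$. Indeed, the event $X=2$ contributes $\mathcal O(\epsilon/\sigma_0^2)$. On the event $X=1$, the mixture component centered at $2\rho$ dominates, with an error exponentially small in $\epsilon^{-1/2}$. The limit has a strict local maximum at $(0,1)$. For small $\epsilon$, $\langle\ell\rangle_0$ therefore has a false local maximum with $\rho$ close to $1/2$.
\end{example}

\begin{example}[Log-concave noise that is not Gaussian]
Let $X$ and $Z$ be independent standard Laplace variables, and let $\rho_0\ne\sigma_0$. On the diagonal $\rho=\sigma$, the function $\langle\ell\rangle_0$ tends to $-\infty$ at both ends and so attains a maximum. This point is stationary in the quadrant by the symmetry $\rho\leftrightarrow\sigma$. Its law differs from $P_{\theta_0}$, because the excess kurtosis $3(\rho^4+\sigma^4)/(\rho^2+\sigma^2)^2$ equals $3/2$ only on the diagonal.
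\end{example}

\section{Discussion and conclusions}

We have proved that the unique stationarity found by Sato and Fukahata \cite{sato} for Gaussian priors holds for all log-concave priors. For a centered Gaussian prior, direct calculation gives $G=\|S_\theta^{-1/2}(S_\theta-S_{\theta_0})S_\theta^{-1/2}\|^2$. Inequality~\eqref{eq:main} is the counterpart of this identity when no closed form exists. It requires no concavity of the marginal likelihood, no asymptotic normality of the predictive distribution and no bound on $M/N$. For one data set, it means that solving the stationarity equations in the search region is, with high probability, the same as computing a consistent MMLE.

The functional inequalities, the heat-flow transport and the Bochner identity that we used are known tools. The main new step is the midpoint construction \eqref{eq:joint}. It writes the derivative of the cross entropy as the inner product \eqref{eq:inner}, and it makes the constants in the logarithmic Sobolev bound \eqref{eq:Kup} and the transport bound \eqref{eq:Klow} coincide. The other step is the use of \eqref{eq:bochner}, which gives a positive observed information without requiring it to concentrate.

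The results have a definite scope. They assume that the data come from the model. The statements for one data set concern a fixed compact search region and require the data covariance to separate the hyperparameters; their exponents are not optimized. Corollary~\ref{co:em} concerns exact posterior averages. The second example also shows that two non-Gaussian components with separate scales cannot be allowed in general. We do not know whether Theorem~\ref{th:pop} extends to one log-concave component together with several Gaussian variance components, as in the joint inversion of several data sets. There the model can be smoother than the truth in some directions and rougher in others, so the two arguments of \S\ref{sec:pop} would have to be merged.

\section*{Derivation of ineqs.~\eqref{eq:bounds}}

Put $T_1:=\bd\cdot X$, $T_2:=-|X|^2/2$ and $(b_1,b_2):=(\rho/\sigma^2,\rho^2/\sigma^2)$. Then
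\[
\ell=-\frac{|\bd|^2}{2\sigma^2}-\frac N2\ln(2\pi\sigma^2)+\Psi,\qquad \Psi:=\ln\E_X\,e^{b_1T_1+b_2T_2}.
\]
The first two terms satisfy \eqref{eq:bounds}, and $(b_1,b_2)$ has bounded derivatives on $[1/K,K]^2$. It suffices to bound the derivatives of $\Psi$ in $(b_1,b_2)$ and $\bd$, which are posterior cumulants.

The posterior reweights the prior by a decreasing function of $|\bd-\rho X|$. Hence, for every $n\ge1$,
\[
\langle|\bd-\rho X|^n\rangle_{\theta|\bd}\le\E_X|\bd-\rho X|^n .
\]
This proves the polynomial growth of all derivatives, without using \eqref{eq:ass}.

Now assume \eqref{eq:ass}, and let $\|\cdot\|_4$ be the posterior $L^4$ norm. The last display and Borell's lemma give $\|X\|_4\le CR$. By (i), the posterior has Poincar\'e constant at most $1/b_2\le C$. For a polynomial $T$ in $X$ with posterior mean zero, it follows that
\[
\|T\|_4^4=\Var(T^2)+(\Var T)^2\le(5/b_2)\,\|T\|_4^2\,\|\nabla_XT\|_4^2 .
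\]
Consequently, for $i=1,2$ and every unit vector $e$,
\begin{gather*}
|\langle T_i\rangle_{\theta|\bd}|\le CR^2,\qquad \|T_i-\langle T_i\rangle_{\theta|\bd}\|_4\le CR,\\
|\langle e\cdot X\rangle_{\theta|\bd}|\le CR,\qquad \|e\cdot X-\langle e\cdot X\rangle_{\theta|\bd}\|_4\le C .
\end{gather*}
A $k$th derivative of $\Psi$ in $(b_1,b_2)$ is a joint cumulant of $k$ of the $T_i$. A further derivative in $\bd$ along $e$ either appends $b_1e\cdot X$ to the cumulant or replaces one $T_1$ by $e\cdot X$. Cumulants of orders two and three are centered moments, so H\"older's inequality gives the first line of \eqref{eq:bounds}.

For the second line, let $\tilde X:=X-\langle X\rangle_{\theta|\bd}$. Then $A_\theta=\sigma^{-2}I-b_1^2\langle\tilde X\tilde X^{\rm T}\rangle_{\theta|\bd}$, so $0\preceq A_\theta\preceq\sigma^{-2}I$. Moreover,
\[
e\cdot\nabla\Tr(BA_\theta)=-b_1^3\big\langle(e\cdot\tilde X)\,(\tilde X\cdot B\tilde X)\big\rangle_{\theta|\bd}.
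\]
The posterior Poincar\'e inequality gives $\Var(e\cdot\tilde X)\le C$ and $\Var(\tilde X\cdot B\tilde X)\le C\langle|\tilde X|^2\rangle_{\theta|\bd}\le CN$. The Cauchy--Schwarz inequality bounds the last display by $C\sqrt N$ in absolute value.

\end{document}
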